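# Which difference inequalities imply integral convexity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For real-valued functions on $\mathbb Z^n$ we ask which systems of inequalities $D_bD_af\ge0$, $(a,b)\in A$, imply integral convexity. Samieinia proved this implication for one particular system. We give an explicit necessary and sufficient condition for all systems in which $a\cdot b>0$. If $a\cdot b=0$ is also allowed, the question is undecidable for finite $A$ in every fixed dimension $n\ge15$. We also determine all maximal classes of real-valued integrally convex functions that are closed under addition, and which of them are defined by such systems.

**Mathematics Subject Classification (2020).** 39A12; 52A41; 03D35.

**Keywords.** Discrete convexity, lateral convexity, integral convexity, rounding rules, undecidability.

## 1. Introduction

For $f:\mathbb Z^n\to\mathbb R$ write $D_af(x)=f(x+a)-f(x)$. Inequalities of the form $D_bD_af\ge0$ are linear in $f$, while integral convexity is in general a nonlinear condition. Comparing the two leads to three problems:

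(I) Criteria: for which sets $A$ of pairs do the inequalities $D_bD_af\ge0$, $(a,b)\in A$, imply integral convexity?

(II) Weakest hypotheses: what are the maximal classes of integrally convex functions closed under addition, and which of them are defined by such inequalities?

(III) Decidability: can (I) be answered by an algorithm when $A$ is finite?

Favati and Tardella [1] introduced integrally convex functions and characterized them by a midpoint inequality. Murota and Tamura [9] survey the later theory. Murota and Shioura [8] showed that the class is not closed under addition. Kimura, Makino, Yamada and Yoshizumi [3] showed that, for $n\ge3$, integrally convex sets cannot be characterized by closedness under coordinatewise multioperations.

Kiselman [4] found that for $n=2$ integral convexity is equivalent to six second-order difference inequalities. Kiselman and Samieinia [5] studied arbitrary sets $A$ of pairs under the name of $A$-lateral convexity. Samieinia [11, Theorem 4.1] then proved, in every dimension, that lateral convexity with respect to a certain set $C$ of $n3^{n-1}$ pairs implies integral convexity. This is the theorem we improve.

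Two later sufficient conditions have the same form. Moriguchi, Murota, Tamura and Tardella [7] introduced local discrete midpoint convexity, in which a midpoint is rounded up and down. Tamura and Tsurumi [12] introduced directed discrete midpoint convexity, in which it is rounded towards the two endpoints. Each of [7], [11] and [12] treats one fixed way of rounding.

We answer (I) for every set $A$ whose pairs satisfy $a\cdot b>0$ (Theorem 4.1). The implications just mentioned are special cases for real-valued functions. We solve (II) in every dimension: the maximal classes correspond bijectively to randomized rules for rounding midpoints (Theorem 3.3), and exactly
$$2^{\,n((2n-5)3^{n-2}+1)}$$
of them are lateral convexity classes (Theorem 4.2). For $n=3$, the class of [11] is one of $4096$. We also find exactly how many functions of a family must be tested together to ensure that all nonnegative combinations are integrally convex (Corollary 3.4).

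Finally, the answer to (III) is negative for each fixed $n\ge15$, even when all pairs satisfy $a\cdot b\ge0$ (Theorem 4.4). In those dimensions, no effective criterion can therefore extend Theorem 4.1 to orthogonal pairs. Undecidability results for a different problem, systems of polynomial difference equations, were obtained by Pogudin, Scanlon and Wibmer [10]. Our proof is a reduction from a theorem of Hooper [2].

All functions in this paper have finite real values.

## 2. Halvings and rounding rules

**2.1. Background.** Let $A\subseteq\mathbb Z^n\times\mathbb Z^n$. Following [5], we call $f$ *$A$-laterally convex* if
$$D_bD_af(x)=f(x)+f(x+a+b)-f(x+a)-f(x+b)\ge0$$
for all $x\in\mathbb Z^n$ and $(a,b)\in A$. These functions form a translation-invariant convex cone $\mathcal L(A)$. The pairs $(a,b)$, $(b,a)$ and $(-a,-b)$ impose the same condition.

The canonical extension $\operatorname{can}(f):\mathbb R^n\to\mathbb R$ is, on each unit cube of the lattice, the convex envelope of the values of $f$ at the vertices. It is continuous. The function $f$ is *integrally convex* if $\operatorname{can}(f)$ is convex [1].

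Put
$$\Delta=\{2e_k+c\mid 1\le k\le n,\ c\in\{-1,0,1\}^n,\ c_k=0\}.$$
This set has $n3^{n-1}$ elements and is disjoint from $-\Delta$. For $d=2e_k+c\in\Delta$, let
$$N(d)=\{z\in\mathbb Z^n\mid z_k=1,\ z_i\in\{0,d_i\}\text{ for }i\ne k\}.$$
This is the vertex set of the smallest face of a unit cube containing $d/2$. Let $M(d)$ be the polytope of probability measures on $N(d)$ with barycenter $d/2$. For $\mu\in M(d)$ define
$$E_{d,\mu}f(x)=f(x)+f(x+d)-2\sum_{z\in N(d)}\mu(z)f(x+z).$$
By the definition of the canonical extension,
$$\max_{\mu\in M(d)}E_{d,\mu}f(x)=f(x)+f(x+d)-2\operatorname{can}(f)(x+d/2).\tag{1}$$

The operator $E_{d,\mu}$ annihilates every function of a single variable $x_i$ with $i\ne k$. Hence $q(x)=\frac12\sum_i x_i^2$ satisfies
$$E_{d,\mu}q=1,\qquad D_bD_aq=a\cdot b.\tag{2}$$

The next statement is [11, Proposition 3.4], a refinement of the criterion in [1]. For completeness we prove it by the exchange argument found in [9, Theorem 2.1].

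**Proposition 2.1** (Samieinia). *A function $f$ is integrally convex if and only if for all $x\in\mathbb Z^n$ and $d\in\Delta$ there is $\mu\in M(d)$ with $E_{d,\mu}f(x)\ge0$.*

*Proof.* Necessity follows from (1). For sufficiency, let $R$ be the union of two unit cubes with a common facet, say $R=[0,2]\times[0,1]^{n-1}$, and let $p\in R$. Among the probability measures on $R\cap\mathbb Z^n$ with barycenter $p$ that minimize the mean of $f$, choose one with the largest mass on the common facet.

Suppose it charges points $x,y$ with $x_1=0$ and $y_1=2$. Then $d=y-x\in\Delta$, and there is $\mu$ with $E_{d,\mu}f(x)\ge0$. Remove a small mass $\varepsilon$ from each of $x,y$, and add the mass $2\varepsilon\mu(z)$ at each $x+z$. The barycenter is unchanged, the mean does not increase, and the mass on the facet increases. This is a contradiction.

The measure is thus supported in one of the two cubes. Hence $\operatorname{can}(f)$ agrees on $R$ with the convex envelope of $f|_{R\cap\mathbb Z^n}$. It follows that $\operatorname{can}(f)$ is convex near every point with at most one integer coordinate, and so on every segment consisting of such points. These segments are dense among all segments, and continuity completes the proof. □

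**2.2. Two ways of fixing the measure.** The condition in Proposition 2.1 becomes linear when $\mu$ is prescribed in advance.

**Definition 2.2.** A *rounding rule* is a family $\lambda=(\lambda_{x,d})_{x\in\mathbb Z^n,\,d\in\Delta}$ with $\lambda_{x,d}\in M(d)$. We put
$$\mathcal K(\lambda)=\{f\mid E_{d,\lambda_{x,d}}f(x)\ge0\text{ for all }x\in\mathbb Z^n,\ d\in\Delta\}.$$

**Definition 2.3.** A *halving* of $d\in\Delta$ is a pair $(z,d-z)$ with $z\in N(d)$. A *halving set* consists of exactly one halving of each $d\in\Delta$.

If $z\in N(d)$, then $d-z\in N(d)$ and $z\cdot(d-z)=1$. For $\mu=\frac12(\delta_z+\delta_{d-z})$ we have $E_{d,\mu}=D_{d-z}D_z$. A halving set $H$ therefore determines a rounding rule $\lambda$ with $\mathcal L(H)=\mathcal K(\lambda)$.

**Example 2.4.** The set of [11] is the halving set
$$C=\{(e_k,e_k+c)\mid 1\le k\le n,\ c\in\{-1,0,1\}^n,\ c_k=0\}.$$
Its inequalities are among those defining directed discrete midpoint convexity [12]. The inequalities of the halving set $\{(\lfloor d/2\rfloor,\lceil d/2\rceil)\mid d\in\Delta\}$ are among those defining local discrete midpoint convexity [7].

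For $n=3$, form another halving set $C'$ from $C$ by replacing each pair $(e_k,e_k+c_ie_i+c_je_j)$, where $\{i,j,k\}=\{1,2,3\}$ and $c_i,c_j=\pm1$, with $(e_k+c_ie_i,e_k+c_je_j)$. The function $(x_1+x_2+x_3)^2$ belongs to $\mathcal L(C')$. It violates both preceding systems at $d=(2,-1,-1)$.

## 3. A characterization of the additive classes

By an *additive class* we mean a set of integrally convex functions $\mathbb Z^n\to\mathbb R$ that is closed under addition. No other invariance is assumed. By Proposition 2.1, each $\mathcal K(\lambda)$ is an additive class. We shall show that these are exactly the maximal ones.

Consider the compact convex sets
$$M_f(x,d)=\{\mu\in M(d)\mid E_{d,\mu}f(x)\ge0\}.$$
The first lemma is an instance of the usual minimax argument.

**Lemma 3.1.** *Suppose that $\sum_{i=1}^r t_if_i$ is integrally convex for all positive integers $t_1,\dots,t_r$. Then $\bigcap_iM_{f_i}(x,d)\ne\emptyset$ for all $x$ and $d$.*

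*Proof.* Otherwise the compact convex set $\{(E_{d,\mu}f_i(x))_{i=1}^r\mid\mu\in M(d)\}$ misses the nonnegative orthant. Strict separation gives $t_i\ge0$ with
$$\max_{\mu\in M(d)}\sum_it_iE_{d,\mu}f_i(x)<0.$$
By continuity and homogeneity the $t_i$ can be taken to be positive integers. This contradicts Proposition 2.1. □

The second lemma shows that each inequality of a rounding rule can be controlled independently of all the others. Write $\mathbf 1_S$ for the function equal to $1$ on $S$ and $0$ elsewhere, and put
$$p_d=\mathbf 1_{N(d)}-\mathbf 1_{\{0,d\}}.$$
Then
$$E_{d,\mu}p_d(0)=-4\qquad\text{for all }\mu\in M(d).\tag{3}$$

**Lemma 3.2.** *Let $x\in\mathbb Z^n$, $d\in\Delta$, and let $\alpha:M(d)\to\mathbb R$ be affine. There is a function $f$ such that*

(i) *$E_{d,\mu}f(x)=\alpha(\mu)$ for all $\mu\in M(d)$;*

(ii) *$E_{d',\mu'}f(x')\ge0$ for all $(x',d')\ne(x,d)$ and all $\mu'\in M(d')$.*

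*Proof.* We may assume $x=0$. Since $\mu$ has total mass one, we can write $\alpha(\mu)=-2\sum_z\mu(z)h(z)$ for a function $h$ supported in $N(d)$. Put
$$f=h+4\|h\|_\infty(4q+p_d).$$
Property (i) follows from (2) and (3).

If $(x',d')\ne(0,d)$, then at most one of $x'$ and $x'+d'$ lies in $\{0,d\}$, because $-d\notin\Delta$. Thus $E_{d',\mu'}p_d(x')\ge-3$, and $E_{d',\mu'}(4q+p_d)(x')\ge1$. Since $|E_{d',\mu'}h|\le4\|h\|_\infty$, we obtain (ii). □

**Theorem 3.3.** *Every additive class is contained in some $\mathcal K(\lambda)$. The map $\lambda\mapsto\mathcal K(\lambda)$ is a bijection from the rounding rules onto the maximal additive classes.*

*Proof.* Let $\mathcal F$ be an additive class and fix $x,d$. By Lemma 3.1, the sets $M_f(x,d)$, $f\in\mathcal F$, have the finite intersection property. By compactness they have a common point $\lambda_{x,d}$. This defines a rule with $\mathcal F\subseteq\mathcal K(\lambda)$.

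Next suppose that $\lambda_{x,d}\ne\lambda'_{x,d}$ for some $x,d$. Choose an affine $\alpha$ with $\alpha(\lambda_{x,d})\ge0>\alpha(\lambda'_{x,d})$. Lemma 3.2 gives a function in $\mathcal K(\lambda)\setminus\mathcal K(\lambda')$. Hence $\mathcal K(\lambda)\subseteq\mathcal K(\lambda')$ implies $\lambda=\lambda'$, and the map is injective.

If an additive class $\mathcal F$ contains $\mathcal K(\lambda)$, then $\mathcal K(\lambda)\subseteq\mathcal F\subseteq\mathcal K(\lambda')$ for some $\lambda'$, so equality holds throughout. Thus every $\mathcal K(\lambda)$ is maximal. By the first paragraph there are no other maximal classes. □

**Corollary 3.4.** *Put $r=2^{n-1}-n+1$, and let $\mathcal F$ be a family of functions $\mathbb Z^n\to\mathbb R$. If every nonnegative linear combination of at most $r$ members of $\mathcal F$ is integrally convex, then so is every finite nonnegative linear combination. The number $r$ cannot be lowered.*

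*Proof.* If $d$ has $m$ odd coordinates, then $M(d)$ consists of the nonnegative solutions of $m+1$ independent equations in $2^m$ variables. It contains the uniform measure, so its dimension is $2^m-m-1$. This is at most $r-1$, with equality for $m=n-1$. By Lemma 3.1 and Helly's theorem, the sets $M_f(x,d)$, $f\in\mathcal F$, have a common point for all $x,d$. Thus $\mathcal F$ lies in some $\mathcal K(\lambda)$.

For sharpness take $m=n-1$ and affinely independent $\mu_1,\dots,\mu_r\in M(d)$. Let $\beta_1,\dots,\beta_r$ be the corresponding barycentric coordinates. Let $f_i$ be given by Lemma 3.2 with $x=0$ and $\alpha=-\beta_i$. Then $E_{d,\mu}(\sum_if_i)(0)=-1$ for every $\mu$, so $\sum_if_i$ is not integrally convex. On the other hand, all $f_i$ with $i\ne j$ belong to $\mathcal K(\lambda)$ whenever $\lambda_{0,d}=\mu_j$. □

## 4. When lateral convexity implies integral convexity

**4.1. Acute pairs.** Call $A$ *acute* if $a\cdot b>0$ for all $(a,b)\in A$. Such a set may be infinite, and its vectors may have any length.

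**Theorem 4.1.** *For an acute set $A\subseteq\mathbb Z^n\times\mathbb Z^n$ the following are equivalent:*

(i) *Every $A$-laterally convex function $f:\mathbb Z^n\to\mathbb R$ is integrally convex.*

(ii) *For every $d\in\Delta$ there is $(a,b)\in A$ such that $(a,b)$ or $(-a,-b)$ is a halving of $d$.*

*In particular, an acute set satisfying* (i) *has at least $n3^{n-1}$ elements, and every halving set attains this bound.*

*Proof.* If (ii) holds, then $\mathcal L(A)\subseteq\mathcal L(H)$ for a halving set $H$, and (i) follows from Proposition 2.1.

Suppose that (ii) fails at $d$, and put $f=3q+p_d$. By (2) and (3), $E_{d,\mu}f(0)=-1$ for every $\mu$, so $f$ is not integrally convex. We claim that $f\in\mathcal L(A)$.

Let $(a,b)\in A$. Then $D_bD_a(3q)=3\,a\cdot b\ge3$, while $D_bD_ap_d(x)$ is an integer not less than $-4$. It equals $-4$ only if
$$x,\ x+a+b\in\{0,d\}\qquad\text{and}\qquad x+a,\ x+b\in N(d).$$
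Acuteness gives $a+b\ne0$. So in that case either $x=0$ and $(a,b)$ is a halving of $d$, or $x=d$ and $(-a,-b)=(d+b,d+a)$ is a halving of $d$. Both are excluded, which proves the claim.

For the last assertion, note that $d=\pm(a+b)$ and $\Delta\cap(-\Delta)=\emptyset$, so one pair serves at most one $d$. □

The next theorem needs no hypothesis on $A$.

**Theorem 4.2.** *For an arbitrary set $A$, the class $\mathcal L(A)$ is a maximal additive class if and only if $\mathcal L(A)=\mathcal L(H)$ for a halving set $H$. There are exactly*
$$2^{\,n((2n-5)3^{n-2}+1)}$$
*such classes.*

*Proof.* Each $\mathcal L(H)$ is maximal by Theorem 3.3. Conversely, let $\mathcal L(A)=\mathcal K(\lambda)$. Discard the pairs containing a zero vector, which impose no condition. By (2), the function $f=q-\mathbf 1_{\{0\}}$ belongs to $\mathcal K(\lambda)$. For each remaining pair we get
$$0\le D_bD_af(0)\le a\cdot b-1.$$
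Thus $A$ is acute. Theorem 4.1 gives $\mathcal L(A)\subseteq\mathcal L(H)$ for a halving set $H$, and maximality gives equality.

By Theorem 3.3, two halving sets give the same class exactly when they contain the same unordered pairs. If $d$ has $m(d)$ odd coordinates, it has $2^{\max(m(d)-1,0)}$ unordered halvings. Finally,
$$\sum_{d\in\Delta}\max(m(d)-1,0)=n\big(2(n-1)3^{n-2}-(3^{n-1}-1)\big)=n\big((2n-5)3^{n-2}+1\big).\qquad\square$$

**4.2. Orthogonal pairs.** When orthogonal pairs are allowed, a lateral convexity class can consist of integrally convex functions without lying in any of the classes just counted.

**Example 4.3.** Let $n=3$. Form $A$ from $C$ by replacing the two pairs $(e_1,(1,\pm1,1))$ with $(\pm e_2,(2,0,1))$. For $d=(2,\varepsilon,1)$, $\varepsilon=\pm1$, and the uniform measure $\mu$ on $N(d)$, we have
$$2E_{d,\mu}f(x)=D_{\varepsilon e_2}D_{(2,0,1)}f(x)+D_{e_1}D_{(1,0,1)}f(x)+D_{e_1}D_{(1,0,1)}f(x+\varepsilon e_2).$$
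All other $d\in\Delta$ have a halving in $A$. Hence every $f\in\mathcal L(A)$ is integrally convex.

For $\theta=\pm1$, the class $\mathcal L(A)$ contains $\frac12x^{\mathsf T}Q_\theta x$, where
$$Q_\theta=\begin{pmatrix}1&\theta&-1\\ \theta&3&-2\theta\\ -1&-2\theta&3\end{pmatrix},$$
since $a^{\mathsf T}Q_\theta b\ge0$ for all $(a,b)\in A$. On the two unordered halvings of $(2,1,1)$, this bilinear form takes the values $\theta$ and $-\theta$. So $\mathcal L(A)$ is not contained in $\mathcal L(H)$ for any halving set $H$.

In high dimensions the situation is worse.

**Theorem 4.4.** *Fix $n\ge15$. There is no algorithm which, given a finite set $A\subseteq\mathbb Z^n\times\mathbb Z^n$ with $a\cdot b\ge0$ for all $(a,b)\in A$, decides whether every $A$-laterally convex function $f:\mathbb Z^n\to\mathbb R$ is integrally convex.*

We use deterministic Turing machines with one two-way infinite tape. A machine is *mortal* if it halts from every state and every tape content, including contents with infinitely many nonblank symbols. Hooper's theorem [2] states that mortality is undecidable. By compactness of the space of configurations, a machine is mortal if and only if the lengths of its runs are bounded.

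We encode the two halves of the tape as integers, in the standard way (see Minsky [6]). Let the states be positive integers and the symbols be $0,\dots,\beta-1$, with $\beta\ge2$. A triple $(s,l,r)\in\mathbb Z^3$ represents the state $s$, with the base-$\beta$ digits of $l$ running leftwards from the cell left of the head, and those of $r$ running rightwards from the scanned cell. Digits are defined by repeated division with remainder, also for negative integers.

An instruction that reads $\alpha$ in state $s$, writes $\alpha'$ and enters state $s'$ gives the transitions
$$\begin{aligned}
(s,\ l,\ \beta r+\alpha)&\longmapsto(s',\ \beta l+\alpha',\ r)&&\text{if it moves right},\\
(s,\ \beta l+\gamma,\ \beta r+\alpha)&\longmapsto(s',\ l,\ \beta^2r+\beta\alpha'+\gamma)&&\text{if it moves left},
\end{aligned}$$
where $l,r\in\mathbb Z$ and $\gamma$ is any symbol.

Regard transitions as points $\xi=(c,c')$ of $X=\mathbb Z^3\times\mathbb Z^3$. The right and left transitions form the sets $R_1=F_1+G_1$ and $R_2=F_2+G_2$. Here $F_1,F_2$ are the finite sets obtained by putting $l=r=0$, and
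$$G_1=\{(0,l,\beta r;\,0,\beta l,r)\mid l,r\in\mathbb Z\},\qquad G_2=\{(0,\beta l,\beta r;\,0,l,\beta^2r)\mid l,r\in\mathbb Z\}.$$
Since states are positive, $0\notin F_1\cup F_2$.

A *chain* of length $T$ is a sequence $c_0,\dots,c_T$ with all $(c_{i-1},c_i)\in R_1\cup R_2$. Every chain of positive length describes a run. Every finite run visits finitely many cells, so it gives a chain of the same length. Thus the machine is mortal if and only if chain lengths are bounded.

Define further subgroups of $X$ by
$$G_3=\{(c,c)\mid c\in\mathbb Z^3\},\qquad G_4=X,\qquad G_5=\{0\}\times\mathbb Z^3,\qquad G_6=\mathbb Z^3\times\{0\},$$
and put $R_3=G_3$. Let $Y=\mathbb Z^6$, with standard basis $h_1,\dots,h_6$, and set
$$\tau_m=h_m+h_6-h_5\quad(m=1,2,4),\qquad\tau_3=h_3+h_5-h_6.$$
Call $W:X\times Y\to\mathbb R$ *admissible* if
$$D_{\tau_m}W\ge0\quad(1\le m\le4),\qquad D_vD_{h_m}W=0\quad(v\in G_m,\ 1\le m\le6).\tag{4}$$
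The equations say that $D_{h_m}W$ is $G_m$-periodic, so it suffices to impose them for generators $v$ of $G_m$. Finally, define the finite nonempty sets
$$\begin{aligned}
P_+&=\big((F_1\cup F_2)\times\{h_6\}\big)\cup\{(0,h_5)\},\\
P_-&=\big(F_1\times\{h_6+h_1\}\big)\cup\big(F_2\times\{h_6+h_2\}\big)\cup\{(0,h_5+h_3)\}.
\end{aligned}$$

**Lemma 4.5.** (i) *If some admissible $W$ satisfies $\max_{P_-}W<\min_{P_+}W$, then the machine is mortal.*

(ii) *If the machine is mortal, there are an admissible $W$ and an admissible linear function $L$, depending only on the $Y$-variable, such that $W=1$ on $P_+$, $W=-1$ on $P_-$, and $W-L$ is bounded.*

*Proof.* (i) Put $\delta=\min_{P_+}W-\max_{P_-}W>0$. By (4) with $m=5,6$, there are functions $u,u'$ such that, for $\xi=(c,c')$,
$$W(\xi,h_5)-W(\xi,0)=u(c),\qquad W(\xi,h_6)-W(\xi,0)=u'(c').$$
The inequalities in (4), at $(\xi,h_5)$ for $m=1,2,4$ and at $(\xi,h_6)$ for $m=3$, give
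$$u(c)-u'(c')\le D_{h_m}W(\xi,h_6)\quad(m=1,2,4),\qquad u'(c')-u(c)\le D_{h_3}W(\xi,h_5).$$
For $m=1,2$ the right side is at most $-\delta$ on $F_m$, and hence on $R_m$ by periodicity. For $m=3$ it is at most $-\delta$ at $0$, and hence on $G_3$. For $m=4$ it is a constant $\kappa$.

Along a chain we therefore have
$$u(c_i)\ge u'(c_i)+\delta\ge u(c_{i-1})+2\delta,$$
while
$$u(c_T)\le u'(c_0)+\kappa\le u(c_0)-\delta+\kappa.$$
Thus $(2T+1)\delta\le\kappa$, and chain lengths are bounded.

(ii) Let $T$ bound the chain lengths. Let $\rho(c)\in[0,T]$ be the greatest length of a chain ending at $c$. Define $G_m$-periodic functions $w_m$ on $X$ by
$$w_4=4T+2,\qquad w_5(c,c')=4\rho(c)+2,\qquad w_6(c,c')=4\rho(c'),$$
and, for $m=1,2,3$, by $w_m=-2$ on $R_m$ and $w_m=4T+2$ elsewhere. Since $\rho(c')\ge\rho(c)+1$ on $R_1\cup R_2$, we have
$$w_m+w_6-w_5\ge0\quad(m=1,2,4),\qquad w_3+w_5-w_6\ge0.\tag{5}$$

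Put $K=3(4T+2)$, $\ell(\eta)=\eta_1+\eta_2+\eta_3+\eta_4$, and
$$Z=\{h_5,\ h_6,\ h_6+h_1,\ h_6+h_2,\ h_5+h_3,\ h_6+h_4\}.$$
Let $J=0$ on $Z$ and $J=K(2\ell-1)$ on $Y\setminus Z$. Let $V(0)=1-w_5(0)$, and $V(\xi)=1-w_6(\xi)$ for $\xi\ne0$. Define
$$W(\xi,\eta)=V(\xi)+\sum_{m:\,\eta_m=1}w_m(\xi)+J(\eta).$$
This function has the required values on $P_\pm$ and satisfies the equations in (4). It differs by a bounded function from $L=2K\ell$, which is admissible.

It remains to check $D_{\tau_m}W(\xi,\eta)\ge0$. Suppose first that $\eta$ and $\eta+\tau_m$ both lie in $Z$. Then $\eta+\tau_m$ is the unique point of $Z$ with positive $m$-th coordinate. So $\eta=h_5$ if $m\ne3$ and $\eta=h_6$ if $m=3$, and the required inequality is (5).

Otherwise at most one of the two points lies in $Z$. The function $K(2\ell-1)$ increases by $2K$ along $\tau_m$, and it has absolute value $K$ on $Z$. Hence $D_{\tau_m}J(\eta)\ge K$. At most three terms of the middle sum change, each by at most $4T+2$, so again $D_{\tau_m}W(\xi,\eta)\ge0$. □

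*Proof of Theorem 4.4.* Given a machine, we construct a set $A$ such that $\mathcal L(A)$ contains a function that is not integrally convex if and only if the machine is mortal. We proceed in four steps.

(i) *The set $A$.* Identify $X$ with the sublattice of $\mathbb Z^n$ with basis $e_i-e_2$, $3\le i\le8$. Identify $Y$ with the sublattice with basis $e_i-e_9$, $10\le i\le15$. Put
$$t=e_1-e_2-\dots-e_n,\qquad t_2=e_9-e_2,\qquad t_1=t-t_2.$$
Note that $(e_1,t)\in C$. Let $A$ consist of $C\setminus\{(e_1,t)\}$ and the pairs
$$\begin{aligned}
&(e_1,\tau_m)&&\text{for }1\le m\le4,\\
&(\pm v,h_m)&&\text{for }1\le m\le6\text{ and }v\text{ in a fixed basis of }G_m,\\
&(e_1,t_1+p)&&\text{for }p\in P_+,\\
&(e_1,t_2-p)&&\text{for }p\in P_-.
\end{aligned}$$
This finite set is computable from the machine. Vectors of $X$ and $Y$ have disjoint supports and first coordinate zero, so $a\cdot b\in\{0,1\}$ for every $(a,b)\in A$.

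(ii) *A counterexample implies mortality.* Suppose that $f\in\mathcal L(A)$ is not integrally convex, and put $g=D_{e_1}f$. By Theorem 4.1, $f\notin\mathcal L(C)$, so $D_tg$ is negative somewhere. After a translation, $g(t)<g(0)$.

Define $W(\zeta)=g(t_1+\zeta)$ for $\zeta\in X\oplus Y$. The pairs $(e_1,\tau_m)$ give $D_{\tau_m}g\ge0$, and the pairs $(\pm v,h_m)$ give $D_vD_{h_m}f=0$. Hence $W$ is admissible. The last two families of pairs give $W\ge g(0)$ on $P_+$ and $W\le g(t)$ on $P_-$. By Lemma 4.5(i), the machine is mortal.

(iii) *A family of admissible functions.* Suppose now that the machine is mortal, and take $W,L$ from Lemma 4.5(ii). We construct admissible functions $W_{ij}$, $(i,j)\in\mathbb Z^2$, with $W_{00}(0)=1$, $W_{11}(0)=-1$, and
$$W_{i+1,j}(\zeta+p)\ge W_{ij}(\zeta)\quad(p\in P_+),\qquad W_{i,j+1}(\zeta-p)\ge W_{ij}(\zeta)\quad(p\in P_-).\tag{6}$$

Put $W_{10}=W$ and $W_{01}(\zeta)=-W(-\zeta)$. This reflection preserves admissibility and preserves boundedness of the difference from $L$. Let
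$$U(\zeta)=\min\Big(\min_{p\in P_+}W_{10}(\zeta+p),\ \min_{p\in P_-}W_{01}(\zeta-p)\Big).$$
Then $U(0)=1$, $D_{\tau_m}U\ge0$, and $|U-L|\le K_1$ for some constant $K_1$. Define
$$W_{00}(\xi,\eta)=U(0,\eta)-2K_1\mathbf 1_{X\setminus\{0\}}(\xi),\qquad W_{11}(\zeta)=-W_{00}(-\zeta).$$
Both are admissible, since each is a function of $\xi$ plus a function of $\eta$ that is nondecreasing along every $\tau_m$.

As $L$ depends only on $\eta$, we have $W_{00}\le U$. This gives the two inequalities in (6) that start at $(0,0)$. The two that end at $(1,1)$ follow by reflection:
$$\begin{aligned}
W_{11}(\zeta+p)&=-W_{00}(-\zeta-p)\ge-W_{10}(-\zeta)=W_{01}(\zeta)&&(p\in P_+),\\
W_{11}(\zeta-p)&=-W_{00}(-\zeta+p)\ge-W_{01}(-\zeta)=W_{10}(\zeta)&&(p\in P_-).
\end{aligned}$$

For $(i,j)\notin\{0,1\}^2$, put $W_{ij}=L+K_2(i+j-1)$. Let $\omega(i,j)$ be $0$ on $\{0,1\}^2$ and $i+j-1$ elsewhere. Then $W_{ij}-L-K_2\omega(i,j)$ is bounded independently of $i$, $j$ and $K_2$. Moreover, $\omega$ increases by at least $1$ along every step $(i,j)\to(i+1,j)$ or $(i,j)\to(i,j+1)$ not contained in $\{0,1\}^2$. So all remaining cases of (6) hold for large $K_2$.

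(iv) *The counterexample.* Every $x\in\mathbb Z^n$ can be written uniquely as
$$x=\zeta+it_1+jt_2+x',$$
with $\zeta\in X\oplus Y$, $i,j\in\mathbb Z$, and $x'$ in the lattice generated by $e_2$ and the $e_k$ with $k\ge16$. Here $i=x_1$. The linear form
$$\sigma(x)=(n-1)x_1+x_2+\dots+x_n$$
vanishes on $X$, $Y$, $t_1$ and $t_2$. It satisfies $\sigma(b)\ge1$ whenever $(e_1,b)\in C$ and $b\ne t$. Put
$$g(x)=W_{ij}(\zeta)+K_3\sigma(x).$$

The first summand is an affine function of $x$ plus a bounded function that vanishes unless $x_1\in\{0,1\}$. Its difference along any fixed vector is therefore bounded. For large $K_3$ we get $D_bg\ge0$ for all $(e_1,b)\in C$ with $b\ne t$. By (4) and (6), the same holds for all other pairs $(e_1,b)\in A$. We also have $D_vD_{h_m}g=0$ for $v\in G_m$, and $g(t)-g(0)=-2$.

Let $f_0$ be the unique function with $D_{e_1}f_0=g$ that vanishes on the hyperplane $x_1=1$. For $v\in G_m$, the function $D_vD_{h_m}f_0$ vanishes on that hyperplane and is constant along $e_1$, so it is zero. Thus $f_0$ satisfies all inequalities of $A$, except possibly those of the pairs $(e_k,b)\in C$ with $k\ge2$.

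By the form of $g$, the function $f_0$ is a polynomial of degree at most two plus a bounded function. Hence $D_bD_af_0$ is bounded for each pair $(a,b)$. Put
$$f=f_0+K_4(x_2^2+\dots+x_n^2).$$
The added term contributes $2K_4\sum_{i\ge2}a_ib_i$ to $D_bD_af$. This is $2K_4$ for the exceptional pairs and $0$ for all other pairs of $A$. So $f\in\mathcal L(A)$ for large $K_4$.

Finally let $d=e_1+t\in\Delta$ and $\mu\in M(d)$. The operator $E_{d,\mu}$ annihilates the added term, and $f_0$ vanishes on $N(d)$. Since $f_0(0)=-g(0)$ and $f_0(d)=g(t)$,
$$E_{d,\mu}f(0)=g(t)-g(0)=-2.$$
By Proposition 2.1, $f$ is not integrally convex. This completes the reduction, and the result follows from Hooper's theorem. □

**Conclusion.** For real-valued functions, the maximal additive classes are exactly the classes defined by rounding rules. The lateral convexity classes among them are exactly those defined by halving sets. An acute set of pairs forces integral convexity precisely when it contains a halving set up to signs. With orthogonal pairs allowed, the same question for finite sets is undecidable for $n\ge15$. We have not determined the least dimension in which it becomes undecidable.
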